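# Which Observables Make a Multi-photon Quantum Neural Network Expressive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-photon quantum neural network (MPQNN) sends $n$ photons through $m$ modes and $L$ data re-uploading layers. For a fixed observable, the known approximation bounds assert only that some suitably constructed observable achieves them. We ask which observables do. Outside an explicit algebraic set of singular observables, the only requirement is that the expectation value can take both signs. For $n\le m-1$, every such observable realizes all trigonometric polynomials of degree $nL$, at every depth. For every $n$, it approximates $K$-times continuously differentiable functions with error $O((\min\{n,m-1\}L)^{-K})$. For $n\le m-2$, the required output rescaling is bounded independently of the depth. Above the threshold $n=m-1$, additional photons reduce the exact expressivity of a typical observable. Its exactly realizable bandwidth is at most $(2m-2-n)(L+2)$ up to $n=2m-2$, and from that point on it misses almost every trigonometric polynomial of every positive degree. The value $2m-2$ is sharp. In particular, random weights attain the full bandwidth up to the threshold with high probability, and a count of detector clicks always does.

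## I. Introduction

A data re-uploading quantum neural network alternates encoding blocks with trainable blocks [1]. Its output is a trigonometric polynomial in the data, and the number of encoding blocks limits its degree [2]. On a photonic platform the degree can also be raised by injecting more photons into the same circuit [3].

Xiao, Shi, Wang, Lao and Wu [4] made this gain quantitative. They constructed a fixed observable, from antiderivatives of Chebyshev polynomials, with which an MPQNN realizes every trigonometric polynomial of degree $\min\{n,m-2\}L$. They also showed by counting dimensions that no fixed observable does so beyond degree $(m-1)L+\lfloor(m-1)/2\rfloor$. An improvement from $m-2$ to $m-1$ is reported in [5]. Both constructions are existence results. An experiment usually comes with its own detectors, so it is natural to ask whether the observable has to be designed at all.

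The closest algebraic work concerns the Waring problem for polynomial rings. A general complex binary form of degree $kd$ is a sum of $k$ $k$-th powers of forms of degree $d$ [6, 7], and this bound was recently extended to every form [8]. Regular zeros and logarithmic geometry play a role in [8], as they do here. Those results concern one outer polynomial, the power sum, and unconstrained complex arguments. For an MPQNN the outer polynomial is arbitrary, and its arguments must be real and form a probability vector.

In this paper we answer the question for all nonsingular observables. Sections II and III recall the model and define this class. In Section IV we show that every nonsingular observable that changes sign reaches the bandwidth of [5], exactly for $n\le m-1$ and to arbitrary accuracy for larger $n$. We also bound the rescale coefficient uniformly in the depth for $n\le m-2$. In Section V we show that the exact bandwidth of a typical observable drops above the threshold and vanishes at $n=2m-2$. Section VI gives examples. The proofs adapt classical tools from the theory of rational curves: free lines [9], the smoothing of conjugate curves [10], and the variational method of Clemens, Ein and Voisin [11–13].

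## II. Model of MPQNNs

We use the model of [4], with $n,L\ge1$ and $m\ge2$. The circuit is
$$U(x)=U_LU_{PS}(x)\cdots U_1U_{PS}(x)U_0,\qquad U_{PS}(x)=\operatorname{diag}(e^{ix},1,\dots,1),$$
where the unitaries $U_l$ are trainable. The input state is $|n,0,\dots,0\rangle$. The observable $\hat O=\sum_{\mathbf t}o_{\mathbf t}|\mathbf t\rangle\langle\mathbf t|$ gives a real weight to each photon number partition $\mathbf t=(t_1,\dots,t_m)$ of $n$.

Throughout, $D=m-1$, and
$$\Sigma=\Big\{\xi\in\mathbb R^D:\ \xi_j\ge0,\ \sum_j\xi_j\le1\Big\}.$$
If a single photon leaves through mode $j\le D$ with probability $\xi_j$, the expectation of $\hat O$ is
$$g(\xi)=\sum_{\mathbf t}\frac{n!}{t_1!\cdots t_m!}\,o_{\mathbf t}\,\xi_1^{t_1}\cdots\xi_D^{t_D}\Big(1-\sum_j\xi_j\Big)^{t_m}.$$
This is a linear isomorphism from the weights onto the space $V$ of real polynomials of degree at most $n$ on $\mathbb R^D$. We identify the observable with $g$. "Almost every observable" refers to Lebesgue measure on the weights.

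## III. Hypothesis Space and Nonsingular Observables

Let $\mathcal P_N$ be the space of real trigonometric polynomials of degree at most $N$. By [4, Theorem 1 and its proof], the circuit produces exactly the probability curves in
$$\Delta=\{y\in\mathcal P_L^D:\ y(x)\in\Sigma\text{ for all }x\}.$$
With a rescale coefficient $\alpha$, the hypothesis space of a fixed observable is
$$\mathcal H_g=\{\alpha\,g(y):\ y\in\Delta,\ \alpha\in\mathbb R\}\subseteq\mathcal P_{nL}.$$
Its *exact bandwidth* is the largest $N$ with $\mathcal P_N\subseteq\mathcal H_g$.

We call $g$ *indefinite* if it takes both signs on $\Sigma$. Let $g_n$ be its homogeneous part of degree $n$. We call $g$ *nonsingular* if

1. $\nabla g(\xi)\ne0$ at every complex zero $\xi$ of $g$, and
2. $\nabla g_n(z)\neq0$ for every nonzero complex vector $z$.

We use the same term for polynomials in any number of variables. The conditions say that the projective closure of $X=\{g=0\}$ is a smooth hypersurface of degree $n$, transverse to the hyperplane at infinity. Singular observables form a proper algebraic subset of $V$, so almost every observable is nonsingular.

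The log canonical bundle of $X$ is $\mathcal O(n-m+1)$. Thus $X$ is log Fano for $n\le m-2$, log Calabi–Yau for $n=m-1$, and of log general type for $n\ge m$. These are the three regimes below, although the proofs do not need this terminology.

## IV. Expressivity of MPQNNs with Nonsingular Observable

**Theorem 1.** *Let $g$ be nonsingular, and let $d=\min\{n,m-1\}$.*

*(a) If $g$ is indefinite, then $\mathcal P_{dL}\subseteq\overline{\mathcal H_g}$ for every $L$. Hence, for $K\ge1$ and every $K$-times continuously differentiable $2\pi$-periodic function $f$,*
$$\inf_{h\in\mathcal H_g}\|f-h\|_\infty\le\frac{C_K\|f^{(K)}\|_\infty}{(dL)^K},\tag{1}$$
*where $C_K$ depends only on $K$. If moreover $n\le m-1$, then $\mathcal H_g=\mathcal P_{nL}$.*

*(b) If $g$ is not indefinite, then $\|\cos-h\|_\infty\ge1$ for every $L$ and every $h\in\mathcal H_g$.*

Appendix A contains the proof. For $n\le m-1$, a nonsingular indefinite observable is therefore as expressive as a fully trainable one. For $n\ge m$, the degree $dL$ is within $\lfloor(m-1)/2\rfloor$ of the best possible for any fixed observable. Indeed, taking the closure of a semialgebraic set preserves its dimension, so the count in [4] applies to $\overline{\mathcal H_g}$.

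The construction in [4] rests on a *regular zero*, that is, a curve $y$ with $g(y)=0$ at which the differential of $y\mapsto g(y)$ is onto. Such a curve need not exist. For $n=2$, $m=3$ and $g=\xi_1\xi_2-1/8$, every solution of $g(y)=0$ is constant, and the differential there has image $\mathcal P_L$. We use a topological argument instead. Near a constant curve, a suitable rescaling makes the Fourier coefficients of $g(y)$ holomorphic to leading order. The leading map has an isolated zero, and hence a positive Brouwer degree.

The size of $\alpha$ matters in practice. Estimating the output to accuracy $\varepsilon$ by averaging takes $O(\alpha^2\|\hat O\|^2/\varepsilon^2)$ shots. Below the threshold, this cost does not grow with the depth. Write $\|f\|_A=\sum_k|\hat f_k|$ for the Wiener norm, which is finite for continuously differentiable $f$.

**Theorem 2.** *Let $n\le m-2$, and let $g$ be nonsingular and indefinite. There is a constant $C_g$, independent of $L$, such that every $f\in\mathcal P_{nL}$ can be written as*
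$$f=\alpha\,g(y),\qquad y\in\Delta,\quad|\alpha|\le C_g\|f\|_A.$$
*Moreover, (1) remains valid, with a possibly larger $C_K$, under the restriction $|\alpha|\le C_g\|f\|_A$.*

The proof is in Appendix B. In this range a regular zero always exists. It is a small real ellipse on $X$, obtained by smoothing two conjugate complex lines. Traversing the same ellipse $L$ times handles depth $L$.

## V. Limitations of MPQNNs above the Threshold

For $n\ge m$, a designed observable can ignore the extra photons, because $V$ contains the polynomials of degree $m-1$. A typical observable cannot.

**Theorem 3.** *Let $n\ge m$.*

*(a) For almost every observable $g$, the set $\mathcal H_g\cap\mathcal P_N$ has measure zero in $\mathcal P_N$ for all integers $L,N\ge1$ with*
$$N>(2m-2-n)(L+2).\tag{2}$$
*In particular, if $n\ge2m-2$, this holds for all $L,N\ge1$.*

*(b) If $n\le2m-3$, there is a nonempty open set of observables such that $\mathcal P_L\subseteq\mathcal H_g$ for every $L$.*

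Appendix C gives the proof. The exact bandwidth of a typical indefinite observable thus rises as $nL$ until $n=m-1$. It is then bounded by a decreasing linear function of $n$, which reaches zero at $n=2m-2$. Part (b) shows that this endpoint cannot be lowered.

Theorems 1 and 3 together have a consequence for training. Let $n\ge m$ and $L>2m-4$, so that $N=(m-1)L$ satisfies (2). For almost every indefinite $g$ and almost every $f\in\mathcal P_{(m-1)L}$, the infimum of $\|f-h\|_\infty$ is zero and is not attained. Since $\Delta$ is compact, $|\alpha|\to\infty$ along every minimizing sequence. A similar phenomenon occurs in low-rank tensor approximation [14]. In particular, $\mathcal H_g$ need not be closed, contrary to a remark in [4, Appendix B]. The error bounds of [4] do not depend on that remark.

## VI. Examples

**Random weights.** Draw the weights independently from a symmetric probability density. Then $g$ is almost surely nonsingular. Its values at the vertices of $\Sigma$ are $m$ of the weights, so it is indefinite with probability at least $1-2^{1-m}$.

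**Counting clicks.** Put threshold detectors on the first $m-1$ modes, and record the number of clicks minus $1/2$. Then
$$g(\xi)=D-\tfrac12-\sum_{j=1}^D(1-\xi_j)^n.$$
The top form is $\pm\sum_j\xi_j^n$. The only possible critical point is $(1,\dots,1)$, where $g\ne0$. At the vertices of $\Sigma$, $g$ takes the values $\pm1/2$. So $g$ is nonsingular and indefinite for all $n$ and $m$, and the bound (1) needs no photon-number resolution.

**A trainable bias.** Suppose only that $g$ satisfies condition 2. Then $g-c$ is nonsingular for all but finitely many $c$, and indefinite for an interval of values of $c$. If a constant may be added to the output, almost every observable therefore has the expressivity in Theorem 1(a).

**A singular observable.** Some condition besides indefiniteness is necessary. For $g=\xi_1^n-1/2$, the set $\mathcal H_g$ has dimension at most $2L+2$, however large $n$ and $m$ are.

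## VII. Conclusion

The multi-photon gain of an MPQNN does not require a specially constructed observable. Every nonsingular observable that changes sign attains the full bandwidth up to $n=m-1$ and keeps the corresponding error bound for larger $n$. Beyond that threshold, a typical observable loses exact bandwidth and recovers it only in the limit of infinite rescaling.

Two questions remain open. We do not know whether the rescale coefficient can be bounded uniformly in $L$ at $n=m-1$. We also do not claim that (2) is sharp for intermediate $n$. The typical exact bandwidth might already fall to about $L$ at $n=m$.

## Appendix A: Proof of Theorem 1

Dot products are bilinear. A *polynomial curve* is an element $\gamma\in\mathbb C[w]^d$, and its degree is the largest degree of a component. We write $\operatorname{ord}$ for the order of vanishing at $w=0$, with $\operatorname{ord}0=\infty$.

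We first choose a real point of $X$ through which every polynomial curve can be moved in all tangent directions. This is the standard generic smoothness argument [9].

**Lemma 4.** *Let $g$ be a nonsingular real polynomial on $\mathbb R^d$ that changes sign on a convex open set $\Omega$. There is a point $p\in\Omega$ with $g(p)=0$ and the following property. If $\gamma$ is a polynomial curve of degree $\ell\ge1$ with $\gamma(0)=p$, and $c=\operatorname{ord}g(\gamma)$, then there are polynomial curves $a_1,\dots,a_{d-1}$ of degree at most $\ell$ such that the vectors $a_i(0)$ are linearly independent and*
$$\operatorname{ord}\big(\nabla g(\gamma)\cdot a_i\big)\ge c.\tag{3}$$

*Proof.* Let $X\subset\mathbb C^d$ be the zero set of $g$. For $\ell\ge1$ and $c\in\{1,2,\dots,\infty\}$, the curves of degree $\ell$ with $\operatorname{ord}g(\gamma)=c$ form a quasi-affine variety. Partition it into finitely many smooth varieties. On each piece, the critical values of the map $\gamma\mapsto\gamma(0)\in X$ lie in an algebraic set of complex dimension at most $d-2$. The real points of that set have real dimension at most $d-2$.

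The set $X\cap\Omega$ is a nonempty real manifold of dimension $d-1$. It therefore contains a point $p$ outside all of these countably many sets. If $\gamma(0)=p$, evaluation at $0$ is a submersion at $\gamma$ on the piece containing $\gamma$. Choose tangent vectors $a_i$ to that piece that map to a basis of $T_pX$. Differentiating the equations $\operatorname{ord}g(\gamma)\ge c$ gives (3). ∎

The next lemma bounds the contact of a curve with $X$. Its second case is a form of the classical fact that a log Calabi–Yau or log general type variety is not covered by affine lines.

**Lemma 5.** *In Lemma 4, suppose that $g$ has degree $n\ge d$. Then $c\le d\ell$ for every such curve $\gamma$.*

*Proof.* Suppose first that $c$ is finite. Choose $u$ with $\nabla g(p)\cdot u=1$. The vectors $a_1(0),\dots,a_{d-1}(0),u$ form a basis, so
$$\gamma'=\sum_i\lambda_ia_i+\mu u$$
for some formal power series $\lambda_i,\mu$. Take the dot product with $\nabla g(\gamma)$. The left side becomes $(g(\gamma))'$, which has order $c-1$. By (3), $\operatorname{ord}\mu=c-1$. Hence
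$$\det(a_1,\dots,a_{d-1},\gamma')=\mu\det(a_1,\dots,a_{d-1},u)$$
is a nonzero polynomial of order $c-1$. Its degree is at most $d\ell-1$, so $c\le d\ell$.

Suppose now that $g(\gamma)=0$. Over $\mathbb C(w)$, the $a_i$ are a basis of the hyperplane annihilated by $\nabla g(\gamma)$. This hyperplane contains $\gamma'\ne0$, so $d\ge2$ and we may exchange one $a_i$ for $\gamma'$. Let $\nu$ be the vector of signed maximal minors of the new basis. Then
$$\deg\nu\le(d-1)\ell-1,\qquad\nu=\mu\,\nabla g(\gamma)$$
for some nonzero $\mu\in\mathbb C(w)$. By condition 1, $\nabla g(\gamma)$ vanishes nowhere on $\mathbb C$, so $\mu$ is a polynomial. By condition 2, $\nabla g(\gamma)$ has degree exactly $(n-1)\ell$. Thus $\deg\nu\ge(n-1)\ell\ge(d-1)\ell$, a contradiction. ∎

We now pass from complex polynomial curves to real trigonometric ones.

**Lemma 6.** *Let $g$ be a real polynomial on $\mathbb R^d$, and let $p\in\mathbb R^d$ satisfy $g(p)=0$ and $\nabla g(p)\ne0$. Suppose that $\operatorname{ord}g(\gamma)\le dL$ for every nonconstant polynomial curve of degree at most $L$ with $\gamma(0)=p$. Let $f\in\mathcal P_{dL}$. Then for all small $\rho>0$ there are $y_\rho\in\mathcal P_L^d$ and $\alpha_\rho>0$ such that*
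$$\|y_\rho-p\|_\infty=O(\rho),\qquad\|f-\alpha_\rho g(y_\rho)\|_\infty=O(\rho),$$
*and the Fourier coefficients of $f$ and $\alpha_\rho g(y_\rho)$ agree for $|k|\le dL$.*

*Proof.* Choose $u\in\mathbb R^d$ with $\nabla g(p)\cdot u=1$. For $\tau\in\mathbb R$ and $\zeta=(\zeta_1,\dots,\zeta_L)\in(\mathbb C^d)^L$, put
$$y=p+\rho\tau u+\sum_{j=1}^L\rho^j\big(\zeta_jw^j+\bar\zeta_jw^{-j}\big),\qquad w=e^{ix}.\tag{4}$$
Let $c_k$ be the coefficient of $w^k$ in $g(y)$. Define holomorphic polynomials $F_k$ by
$$g\Big(p+\sum_j\zeta_jw^j\Big)=\sum_{k\ge1}F_k(\zeta)w^k.$$

Consider a monomial in the expansion of $g(y)$. Suppose it has degree $a$ in $\tau$, the indices of its factors $\zeta_j$ sum to $A$, and those of its factors $\bar\zeta_j$ sum to $B$. It then carries the factor $\rho^{a+A+B}w^{A-B}$. Therefore
$$c_0=\rho\big(\tau+O(\rho)\big),\qquad c_k=\rho^k\big(F_k(\zeta)+O(\rho)\big)\quad(k\ge1),\tag{5}$$
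where each $O(\rho)$ is $\rho$ times a polynomial in $\rho,\tau,\zeta,\bar\zeta$.

Define self-maps of $\mathbb R\times\mathbb C^{dL}$ by
$$\Psi_\rho(\tau,\zeta)=\Big(\frac{c_0}{\rho},\frac{c_1}{\rho},\frac{c_2}{\rho^2},\dots,\frac{c_{dL}}{\rho^{dL}}\Big).$$
By (5), they converge uniformly on bounded sets to $\Psi_0=(\tau,F)$, where $F=(F_1,\dots,F_{dL})$. The hypothesis says that $\zeta=0$ is the only zero of $F$. An isolated zero of a holomorphic self-map has positive Brouwer degree [15, Appendix B]. Hence $\Psi_0$ has positive degree on $U=(-1,1)\times\{|\zeta|<1\}$.

Let $3\eta=\min_{\partial U}|\Psi_0|>0$, and take $\rho\le1$ so small that $|\Psi_\rho-\Psi_0|\le\eta$ on $\partial U$. If $|t|\le\eta$, the straight homotopy from $\Psi_0$ to $\Psi_\rho-t$ has no zero on $\partial U$. So $\Psi_\rho=t$ has a solution in $U$.

Fix $\kappa>0$ with $\kappa\|f\|_A\le\eta$, and apply this to
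$$t=\kappa\rho^{dL}\Big(\frac{\hat f_0}{\rho},\frac{\hat f_1}{\rho},\frac{\hat f_2}{\rho^2},\dots,\frac{\hat f_{dL}}{\rho^{dL}}\Big).$$
Let $y_\rho$ be the resulting curve (4), and put $\alpha_\rho=\kappa^{-1}\rho^{-dL}$. Then $\alpha_\rho c_k=\hat f_k$ for $0\le k\le dL$. For the finitely many remaining positive frequencies, (5) gives $\alpha_\rho c_k=O(\rho^{k-dL})=O(\rho)$. Negative frequencies follow by conjugation. ∎

*Proof of Theorem 1.* Suppose that $g$ is indefinite. The real affine $d$-planes that meet both $\{g>0\}$ and $\{g<0\}$ inside the interior of $\Sigma$ form a nonempty open set. This set is Zariski dense among complex $d$-planes. By Bertini's theorem, applied to the projective closure of $X$ and to its section at infinity, one such plane $\Lambda$ has $g|_\Lambda$ nonsingular of degree $n$. If $d=D$, we simply take $\Lambda=\mathbb R^D$.

Apply Lemmas 4 and 5 to $g|_\Lambda$ and $\Omega=\Lambda\cap\operatorname{int}\Sigma$. They give a point $p$ that satisfies the hypothesis of Lemma 6 for every $L$. For small $\rho$, the curves $y_\rho$ lie in $\Delta$. Thus $\mathcal P_{dL}\subseteq\overline{\mathcal H_g}$. Jackson's inequality [16] states that
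$$\inf_{q\in\mathcal P_N}\|f-q\|_\infty\le C_K(N+1)^{-K}\|f^{(K)}\|_\infty\qquad(N\ge0),$$
and (1) follows.

If $n\le m-1$, then $d=n$, and $g(y_\rho)$ has no frequencies above $dL$. In this case $\alpha_\rho g(y_\rho)=f$ exactly. This proves (a).

If $g$ is not indefinite, each $h\in\mathcal H_g$ is everywhere nonnegative or everywhere nonpositive. Evaluating $\cos-h$ at $x=\pi$ or at $x=0$ proves (b). ∎

## Appendix B: Proof of Theorem 2

We first construct the ellipse. It must have slightly more than a surjective differential, so that it can be reused at every depth.

**Lemma 7.** *Let $n\le D-1$, and let $g$ be nonsingular and indefinite. There is a curve $y^0\in\mathcal P_1^D$ with values in $\operatorname{int}\Sigma$ such that $g(y^0)=0$ and the map*
$$J:\mathbb C^D\times\mathbb C^D\to\operatorname{span}\{w^{-n},\dots,w^{n-1}\},\qquad J(v,v')=\nabla g(y^0)\cdot(v+w^{-1}v'),$$
*is onto.*

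*Proof.* Take $p$ from Lemma 4, with $d=D$ and $\Omega=\operatorname{int}\Sigma$. The identity $g(p+wz)=0$ consists of $n\le D-1$ homogeneous equations in $z\in\mathbb C^D$. It therefore has a solution $z\ne0$. Write
$$\nabla g(p+wz)=\sum_{k=0}^{n-1}b_kw^k.$$

We claim that $b_0,\dots,b_{n-1}$ are linearly independent. By nonsingularity, this polynomial vector has no zero and $b_{n-1}\ne0$. It thus defines an exact sequence of bundles on $\mathbb P^1$,
$$0\to\mathcal K\to\mathcal O(1)^D\to\mathcal O(n)\to0.$$
Lemma 4, with $\ell=1$ and $c=\infty$, gives global sections of $\mathcal K$ that span its fibre at $0$. Every bundle on $\mathbb P^1$ is a sum of line bundles, so all summands of $\mathcal K$ have nonnegative degree. Hence $H^1(\mathcal K(-1))=0$, and $\mathbb C^D\to H^0(\mathcal O(n-1))$ is onto. This proves the claim.

Now use (4) with $L=1$ and $\zeta\in\mathbb C^D$. By (5), the map
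$$(\tau,\zeta)\mapsto(c_0/\rho,\ c_1/\rho,\ \dots,\ c_n/\rho^n)\in\mathbb R\times\mathbb C^n$$
extends smoothly to $\rho=0$. There it vanishes at $(0,z)$, with surjective derivative
$$(\dot\tau,\dot\zeta)\mapsto(\dot\tau,\ b_0\cdot\dot\zeta,\ \dots,\ b_{n-1}\cdot\dot\zeta).$$
The implicit function theorem gives zeros $(\tau_\rho,\zeta_\rho)\to(0,z)$ as $\rho\to0$. For small $\rho>0$, the corresponding curve $y^0$ lies in $\operatorname{int}\Sigma$ and satisfies $g(y^0)=0$.

Let $G_k$ be the coefficient of $w^k$ in $\nabla g(y^0)$. The monomial count leading to (5) gives $G_k=\rho^k(b_k+o(1))$ for $0\le k<n$. Also $G_{-k}=\bar G_k$, and $G_k=0$ for $|k|\ge n$. For $0\le k<n$ and bounded $(v,v')$, the coefficients of $w^k$ and $w^{-k-1}$ in $J(v,v')$ are, respectively,
$$G_k\cdot v+G_{k+1}\cdot v'=\rho^k\big(b_k\cdot v+o(1)\big),$$
$$G_{-k-1}\cdot v+G_{-k}\cdot v'=\rho^k\big(\bar b_k\cdot v'+o(1)\big).$$
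After these rows are divided by $\rho^k$, the matrix of $J$ tends to a matrix of rank $2n$. Any sufficiently small $\rho$ therefore works. ∎

*Proof of Theorem 2.* Fix $y^0$ from Lemma 7. For $-n\le k<n$, choose a vector Laurent polynomial $s_k$, with exponents in $\{-1,0\}$, such that $\nabla g(y^0)\cdot s_k=w^k$. Put $s_n=ws_{n-1}$. Let $C=\max_k\|s_k\|_A$, where the norm of a vector is the sum of the norms of its components.

Set $Y(x)=y^0(Lx)$. Write each frequency $\omega\in[-nL,nL]$ as $kL+r$ with $0\le r<L$, and define
$$S(w^\omega)=w^rs_k(w^L).$$
The exponents on the right lie in $[-L,L]$, because $r=0$ when $k=n$. Extend $S$ linearly and take real parts. Since $\nabla g(Y)$ is real, we obtain a map $S:\mathcal P_{nL}\to\mathcal P_L^D$ with
$$\nabla g(Y)\cdot S\varphi=\varphi,\qquad\|S\varphi\|_A\le C\|\varphi\|_A.$$

For $v\in\mathcal P_L^D$, put $R(v)=g(Y+v)-\nabla g(Y)\cdot v\in\mathcal P_{nL}$. Since $g(Y)=0$, every term in the Taylor expansion of $R$ has degree at least two in $v$. The Wiener norm is submultiplicative, and $\|Y\|_A=\|y^0\|_A$. So there is a constant $C'$, independent of $L$, such that
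$$\|R(v)-R(v')\|_A\le C's\,\|v-v'\|_A\qquad\text{whenever }\|v\|_A,\|v'\|_A\le s\le1.$$

Choose $\eta>0$ such that $C'C^2\eta\le1/2$, and such that $C\eta$ is smaller than both $1$ and the distance from the image of $y^0$ to $\partial\Sigma$. Let $\varphi_0\in\mathcal P_{nL}$ satisfy $\|\varphi_0\|_A\le\eta/2$. Then $\varphi\mapsto\varphi_0-R(S\varphi)$ is a contraction of the closed ball of radius $\eta$ in $\mathcal P_{nL}$. Its fixed point satisfies
$$Y+S\varphi\in\Delta,\qquad g(Y+S\varphi)=\varphi_0.$$
By scaling, the first assertion holds with $C_g=2/\eta$.

For a $K$-times continuously differentiable $f$, apply the first assertion to the de la Vallée Poussin mean of its Fourier partial sums of orders $\lfloor nL/2\rfloor,\dots,nL$. This mean has Fourier multipliers in $[0,1]$, so it does not increase $\|f\|_A$. It reproduces $\mathcal P_{\lfloor nL/2\rfloor}$ and has operator norm at most $3$ in the supremum norm [16]. Its error is therefore at most four times the distance from $f$ to $\mathcal P_{\lfloor nL/2\rfloor}$. Jackson's inequality completes the proof. ∎

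## Appendix C: Proof of Theorem 3

The following lemma shows that an exact representation cannot survive all first-order changes of both the observable and the target unless its degree is small. The sections (7) adapt the global generation argument of [11–13].

**Lemma 8.** *Let $n\ge2$, and let $g$ be nonsingular. Let $y\in\mathcal P_\ell^D$ have degree exactly $\ell\ge1$, and let $g(y)$ have degree $N\ge1$. Suppose that*

1. *for every $q\in V$ there is $v_q\in\mathcal P_\ell^D$ with $q(y)+\nabla g(y)\cdot v_q\in\mathcal P_N$;*
2. *the space $\{v\in\mathcal P_\ell^D:\nabla g(y)\cdot v\in\mathcal P_N\}$ has dimension at least $2N$.*

*Then $N\le(2D-n)(\ell+2)$.*

*Proof.* On $\mathbb P^1$ with coordinate $w$, let $\mathcal O[k]$ be the sheaf of functions with poles of order at most $k$ at $0$ and $\infty$, and no other poles. It has degree $2k$, and its space of global sections is $\mathcal P_k\otimes\mathbb C$. Since $N\le n\ell$, we can define a bundle of rank $D$ by
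$$\mathcal E=\ker\Big(\mathcal O[\ell]^D\xrightarrow{\ \nabla g(y)\ }\mathcal O[n\ell]/\mathcal O[N]\Big).$$
The target is supported at $0$ and $\infty$, and has total length $2(n\ell-N)$. Let $z\ne0$ be the coefficient of $w^\ell$ in $y$. The coefficients of $w^{\pm(n-1)\ell}$ in $\nabla g(y)$ are $\nabla g_n(z)$ and its conjugate. They are nonzero, so the map of sheaves is onto.

Write $\mathcal E=\bigoplus_{i=1}^D\mathcal O(\delta_i)$. We have
$$\sum_i\delta_i=2(D-n)\ell+2N,\qquad\delta_i\le2\ell,\qquad h^0(\mathcal E)\ge2N.\tag{6}$$
The middle bound holds because $\mathcal E\subseteq\mathcal O[\ell]^D$, and the last is hypothesis 2.

We next show that $\delta_i\ge-2\ell$. The polynomials $1,\partial_1g,\dots,\partial_Dg$ are linearly independent. Otherwise $g_n$ would be invariant under translation along some $z'\ne0$, and then $\nabla g_n(z')=\nabla g_n(0)=0$. We may therefore choose the map $q\mapsto v_q$ in hypothesis 1 to be linear, with
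$$v_1=0,\qquad v_{\partial_jg}=-\mathbf e_j,$$
where $\mathbf e_j$ is the $j$-th standard basis vector. Put $\varphi_q=q(y)+\nabla g(y)\cdot v_q\in\mathcal P_N$.

Let $a$ be the value of $y$ at $x=0$. For $\deg q\le n-1$ and $1\le i\le D$, define
$$s_{i,q}=v_{(\xi_i-a_i)q}-(y_i-a_i)\,v_q\in\mathcal P_{2\ell}^D.\tag{7}$$
Then
$$\nabla g(y)\cdot s_{i,q}=\varphi_{(\xi_i-a_i)q}-(y_i-a_i)\varphi_q\in\mathcal P_{N+\ell},$$
so $s_{i,q}$ is a global section of $\mathcal E\otimes\mathcal O[\ell]$. At $x=0$ it takes the same value as $v_{(\xi_i-a_i)q}$.

The products $(\xi_i-a_i)q$ span the polynomials in $V$ that vanish at $a$. These include $\partial_jg-\partial_jg(a)$, whose associated vector is $-\mathbf e_j$. The sections (7) thus span the fibre of $\mathcal E\otimes\mathcal O[\ell]$ at $w=1$. It follows that $\delta_i+2\ell\ge0$ for all $i$.

Let $r$ be the number of nonnegative $\delta_i$. By (6) and the bound just proved,
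$$2N\le h^0(\mathcal E)=r+\sum_{\delta_i\ge0}\delta_i\le r+2(D-n)\ell+2N+2\ell(D-r).$$
Hence $r(2\ell-1)\le2\ell(2D-n)$, and in particular $2D-n\ge0$. Using $\delta_i\le2\ell$, we conclude that
$$2N\le r(2\ell+1)\le(2D-n)\,\frac{2\ell(2\ell+1)}{2\ell-1}\le(2D-n)(2\ell+4).\qquad∎$$

*Proof of Theorem 3.* (a) Fix $\ell,N\ge1$ with $N>(2D-n)(\ell+2)$. Let $W$ be the set of triples $(g,y,\alpha)$ in which $g$ is nonsingular, $y\in\mathcal P_\ell^D$ has degree exactly $\ell$, $\alpha\ne0$, and $g(y)$ has degree exactly $N$. This set is semialgebraic, so it is a finite union of smooth manifolds. Consider
$$\Pi:W\to V\times\mathcal P_N,\qquad\Pi(g,y,\alpha)=(g,\alpha g(y)).$$

Suppose that $\Pi$ has a regular point on one of these manifolds. At that point, for every $(q,\varphi)\in V\times\mathcal P_N$ there are $v\in\mathcal P_\ell^D$ and $\beta\in\mathbb R$ with
$$\alpha\big(q(y)+\nabla g(y)\cdot v\big)+\beta g(y)=\varphi.$$
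Taking $\varphi=0$ gives hypothesis 1 of Lemma 8. Taking $q=0$ gives hypothesis 2, because $\dim\mathcal P_N=2N+1$. The lemma then contradicts the choice of $\ell$ and $N$.

By Sard's theorem, $\Pi(W)$ has measure zero. By Fubini's theorem, its fibre over almost every $g$ has measure zero in $\mathcal P_N$. Discard the singular observables, together with the exceptional observables for the countably many pairs $(\ell,N)$.

If $N\ge1$ satisfies (2), then $N>(2D-n)(\ell+2)$ for every $1\le\ell\le L$. Each element of $\mathcal H_g\cap\mathcal P_N$ lies in $\mathcal P_{N-1}$ or in one of the corresponding $L$ fibres. This proves (a).

(b) Translate the coordinates so that the origin lies in the interior of $\Sigma$, and put
$$g_0=\xi_1+\sum_{j=2}^D\xi_j\,\xi_1^{k_j}\in V,\qquad k_j=\min\{2j-2,\,n-1\}.$$
Consider the map that sends $(a,b)\in\mathbb R^{2D}$ to the polynomial $g_0(a+tb)$ in $t$. At $(0,\mathbf e_1)$ its value is $t$, and its derivative is
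$$(\dot a,\dot b)\mapsto\dot a_1+t\dot b_1+\sum_{j=2}^Dt^{k_j}(\dot a_j+t\dot b_j).$$
Since $n\le2D-1$, this derivative is onto the polynomials of degree at most $n$. By the implicit function theorem, for every $g\in V$ near $g_0$ there are $a\in\operatorname{int}\Sigma$ and $b\in\mathbb R^D$ with $g(a+tb)=t$.

Given $L$ and $f\in\mathcal P_L$, the curve $y=a+\varepsilon fb$ lies in $\Delta$ for small $\varepsilon>0$ and satisfies $g(y)=\varepsilon f$. Thus $\mathcal P_L\subseteq\mathcal H_g$. ∎
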